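\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathsf{SO(3)}}
\newcommand{\Sph}{\mathsf{S}}
\newcommand{\Mb}{\mathbf{M}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Almost Global Stabilization of a Rigid Body Payload by Three or More Quadrotors without Load Sensing or Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\it We study a rigid body that hangs from three or more quadrotors by cables, each a chain of any number of rigid links with mass. Goodarzi and Lee stabilized this system locally, by centralized feedback of the entire state. We stabilize it from almost every initial condition, with each quadrotor measuring only its own state and acceleration. The attachment points must not be collinear, and the desired configuration must satisfy a static condition. For vertical cables, it suffices that the payload is balanced, loads every cable, and is attached at or above its mass center. The thrusts stay in a prescribed band around their hovering values, and the gain conditions do not involve the number of links. In the absence of force disturbances, the controller is smooth and time-invariant, and the equilibrium is also locally exponentially stable. Unknown constant moments of any size are rejected. Unknown constant forces below an explicit bound are rejected by an integral term that is updated at sufficiently sparse times. For that case we prove that suitable times exist, but give no convergence rate.
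\end{abstract}

\section*{Nomenclature}
\begin{tabular}{ll}
$n$, $n_i$ & Number of quadrotors, number of links in cable $i$\\
$x_0,R_0,\Omega_0,m_0,J_0$ & Position, attitude, angular velocity, mass and inertia of the payload\\
$x_i,R_i,\Omega_i,m_i,J_i$ & The same quantities for quadrotor $i$\\
$q_{ij},l_{ij},m_{ij}$ & Direction, length and mass of link $j$ in cable $i$\\
$\rho_i$ & Attachment point of cable $i$, relative to the payload mass center\\
$f_i,M_i$ & Thrust and moment of quadrotor $i$\\
$L$, $T$ & Length of the longest cable, lower bound on the static loads\\
$e_3$, $g$ & Downward unit vector, gravitational acceleration
\end{tabular}

\section{Introduction}

A team of quadrotors can lift an object that is too heavy for one vehicle, and can set both its position and its attitude by pulling on cables. The cables and the payload have many lightly damped degrees of freedom. These are also the parts of the system that are hardest to instrument.

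Many control designs treat each cable as a single massless element, either rigid~\cite{Lee18,Ray26} or elastic~\cite{Goodman}. Goodarzi and Lee~\cite{GL} modeled each cable as a chain of links with mass and included the attitude dynamics of every vehicle. Their main result~\cite[Prop.~3]{GL} asserts Lyapunov stability, convergence of the errors and boundedness of the integral terms under constant disturbances. It assumes that the linearization is controllable, and its proof applies in an unspecified neighborhood of the equilibrium. Kotaru, Wu and Sreenath~\cite{Kotaru} studied the differential flatness of such systems and designed a linearization-based tracking controller for a single quadrotor.

A second issue is the information that a controller needs. In~\cite{GL}, every quadrotor uses the state of the payload and of every link in every cable. Several later designs need much less. Tognon et al.~\cite{Tognon} and Gabellieri et al.~\cite{Gabellieri} analyzed the equilibria of a beam held on massless cables by two admittance-controlled robots that do not communicate, and showed that an internal force is stabilizing. Mohammadi, Sirouspour and Grivani~\cite{Moh20,Moh22} gave passivity-based controllers that need no payload or tension measurements, and reported semi-global stability and robustness to bounded disturbances. Their work is the closest to ours in its use of information. The recent decentralized scheme of Hajieghrary et al.~\cite{Haj26} measures the tension and direction of each cable, and leaves open the stability of its coupled estimation and tracking loops. As far as we know, none of these works gives almost global convergence to a prescribed pose for the model of~\cite{GL}.

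This paper proves such a result. Compared with~\cite{GL}, (i) convergence holds from almost every initial condition; (ii) the payload and cables are not measured, and the quadrotors exchange no data; (iii) the thrusts are positive and bounded, and the gain conditions are explicit and independent of the number of links; and (iv) controllability of the linearization is proved instead of assumed.

We require non-collinear attachment points and a static condition on the desired configuration. We also bound the force disturbances, by a quarter of the smallest share of the payload weight when the cables are vertical. If each cable has at least two links and may be spread outward, then any payload pose and any disturbance bound can be accommodated. Exact rejection of force disturbances uses a common timetable of updates, whose existence is proved by a compactness argument.

The components of the controller are known. They are potential shaping~\cite{Takegaki,Koditschek}, saturated damping through a filter~\cite{Berghuis,Loria}, geometric attitude tracking~\cite{LLM}, a momentum observer~\cite{Mattone}, and a feedforward term corrected at discrete times, as proposed by De Luca and Panzieri~\cite{Panzieri} for flexible arms. The contribution lies in the analysis. Its main step is an inequality valid at every second-order critical point of the shaped potential. The inequality rules out stable folded or twisted configurations, and it also makes the integral update a descent step.

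Section~2 describes the model. Sections~3 and~4 construct the controller and state the results, and Section~5 evaluates the conditions on an example. The proofs are in the appendices.

\section{Problem Formulation}

We use the model of~\cite{GL}. The unit vector $q_{ij}$ points from the quadrotor toward the payload, and the mass $m_{ij}$ is located at the payload end of its link. All masses and lengths are positive, and all inertia matrices are positive definite. The links are rigid, so they can carry compression, and collisions are not modeled.

Quadrotor $i$ is subject to the force $u_i+\Delta_{x_i}$, where $u_i=-f_iR_ie_3$, and to the moment $M_i+\Delta_{R_i}$. The disturbances are constant and unknown, and
\begin{equation}\label{eq:delta}
\|\Delta_{x_i}\|\le\delta,\qquad i=1,\dots,n,
\end{equation}
for a known $\delta\ge0$. Norms are Euclidean, and $\hat ab=a\times b$, with inverse map $\vee$. A symbol without its index $i$ denotes the stacked vector.

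\subsection{Lagrangian}

Let $\chi=(x_0,R_0,(q_{ij}))\in\R^3\times\SO\times(\Sph^2)^{\sum n_i}$. With $x_{i0}=x_i$ and $m_{i0}=m_i$, the mass $m_{ij}$ is at
\begin{equation}\label{eq:pos}
x_{ij}=x_0+R_0\rho_i-\sum_{a=j+1}^{n_i}l_{ia}q_{ia},\qquad 0\le j\le n_i.
\end{equation}
The attitudes obey $\dot R_i=R_i\hat\Omega_i$ for $0\le i\le n$. The Lagrangian is $K-V+\frac12\sum_{i=1}^n\Omega_i\cdot J_i\Omega_i$, where
\begin{align*}
K&=\tfrac12m_0\|\dot x_0\|^2+\tfrac12\Omega_0\cdot J_0\Omega_0+\tfrac12\sum_{i=1}^n\sum_{j=0}^{n_i}m_{ij}\|\dot x_{ij}\|^2,&
V&=-ge_3\cdot\Big(m_0x_0+\sum_{i=1}^n\sum_{j=0}^{n_i}m_{ij}x_{ij}\Big).
\end{align*}
Since $l_{ij}q_{ij}=x_{ij}-x_{i,j-1}$, the form $K$ is positive definite in $\dot\chi$.

\subsection{Euler--Lagrange equations}

We write the equations of motion in a form that can be read one link at a time.

\begin{prop}\label{p:eom}
For $1\le j\le n_i+1$, let $N_{ij}=u_i+\Delta_{x_i}+\sum_{a=0}^{j-1}m_{ia}(ge_3-\ddot x_{ia})$. The equations of motion are
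\begin{gather}
q_{ij}\times N_{ij}=0\qquad(1\le j\le n_i),\label{eq:link0}\\
m_0(\ddot x_0-ge_3)=\sum_iN_{i,n_i+1},\qquad
J_0\dot\Omega_0+\Omega_0\times J_0\Omega_0=\sum_i\rho_i\times R_0^TN_{i,n_i+1},\label{eq:load}\\
J_i\dot\Omega_i+\Omega_i\times J_i\Omega_i=M_i+\Delta_{R_i}.\label{eq:att}
\end{gather}
\end{prop}
\begin{proof}See Appendix~\ref{a:eom}.\end{proof}

\section{Control System Design for the Simplified Dynamic Model}

\subsection{Control Problem Formulation}

The desired position of the payload is $x_{0_d}$. We choose the payload frame so that the desired attitude is $I$. Let $w_i\in\R^3$ be the force that the payload should exert on cable $i$ at rest, and define
\begin{equation*}
F_{ij}=w_i+ge_3\sum_{a=j}^{n_i}m_{ia}\quad(0\le j\le n_i),\qquad
\bar q_{ij}=\frac{F_{ij}}{\|F_{ij}\|}\quad(j\ge1),\qquad u_{i_d}=-F_{i0}.
\end{equation*}
The desired configuration is $\chi_d=(x_{0_d},I,(\bar q_{ij}))$. Its quadrotor positions are denoted by $x_{i_d}$, and $u_{i_d}$ is the hovering force.

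A \emph{self-stress} is a vector $s\in\R^{3n}$ with $\sum s_i=0$, $\sum\rho_i\times s_i=0$, and $s_i\times\bar q_{ij}=0$ for all $i,j$. It redistributes the load among the cables without moving anything. Let $G(w)=\sum_i\big(\rho_iw_i^T-(\rho_i\cdot w_i)I\big)$, which is symmetric when $\sum\rho_i\times w_i=0$. We assume the following.
\begin{itemize}
\item[(A1)] The points $\rho_1,\dots,\rho_n$ are not collinear.
\item[(A2)] $\sum w_i=m_0ge_3$, $\sum\rho_i\times w_i=0$, and $\|F_{ij}\|\ge T>0$ for all $i$ and $0\le j\le n_i$.
\item[(A3)] $G(w-s)\succeq0$ for every self-stress $s$ with $\max_i\|s_i\|\le T/2$, including $s=0$.
\end{itemize}
Condition (A3) says that the payload is not top-heavy under these loads. Case (a) below is the hanging equilibrium of~\cite{GL}. Case (b) uses an internal force, as in~\cite{Tognon}.

\begin{prop}\label{p:adm}
Assume (A1).
\begin{itemize}
\item[(a)] Let $\mu_i>0$ satisfy $\sum\mu_i=m_0g$ and $\sum\mu_i\rho_i=-m_0ghe_3$ with $h\ge0$. Suppose that $e_3\cdot\rho_i\le0$ for all $i$, or that the $\rho_i$ lie in a non-vertical plane. Then (A2) and (A3) hold with $w_i=\mu_ie_3$ and any $0<T\le\min\mu_i$, and all $\bar q_{ij}=e_3$.
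\item[(b)] If all $n_i\ge2$, then for every $T>0$ there is a $w$ satisfying (A2) and (A3).
\end{itemize}
\end{prop}
\begin{proof}See Appendix~\ref{a:adm}.\end{proof}

\subsection{Simplified Dynamic Model}

In this section $u_i$ is treated as a freely assignable force. The position error of quadrotor $i$ is
\begin{equation}\label{eq:p}
p_i=x_i-x_{i_d}=x_0-x_{0_d}+(R_0-I)\rho_i-r_i,\qquad r_i=\sum_jl_{ij}(q_{ij}-\bar q_{ij}).
\end{equation}
By \eqref{eq:pos} and (A2), the potential $V-\sum u_{i_d}\cdot x_i$ differs by a constant from $W=W_0+\sum_{i=1}^nW_i$, where
\begin{equation}\label{eq:W}
W_0=\sum_iw_i\cdot(R_0-I)\rho_i,\qquad
W_i=-\sum_jl_{ij}F_{ij}\cdot(q_{ij}-\bar q_{ij})=\tfrac12\sum_jl_{ij}\|F_{ij}\|\,\|q_{ij}-\bar q_{ij}\|^2.
\end{equation}
For $R_0=\exp(\theta\hat v)$ with $\|v\|=1$, Rodrigues' formula gives $W_0=(1-\cos\theta)\,v^TG(w)v\ge0$.

The function $W+\|p\|^2$ is proper, and it vanishes only at $\chi_d$. Indeed, at a zero all $q_{ij}=\bar q_{ij}$, so $R_0$ fixes every $\rho_i-\rho_j$ by \eqref{eq:p}. Then (A1) gives $R_0=I$, and hence $x_0=x_{0_d}$.

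With $P_i=u_{i_d}-u_i-\Delta_{x_i}$, equation \eqref{eq:link0} becomes
\begin{equation}\label{eq:link}
q_{ij}\times\Big(F_{ij}+P_i+\sum_{a=0}^{j-1}m_{ia}\ddot x_{ia}\Big)=0.
\end{equation}

\subsection{Decentralized Control System}

For $\sigma>0$ and $a\in\R^3$, let
\[
\Phi_\sigma(a)=\sigma\sqrt{\sigma^2+\|a\|^2}-\sigma^2,\qquad
\sat_\sigma(a)=\nabla\Phi_\sigma(a)=\frac{\sigma a}{\sqrt{\sigma^2+\|a\|^2}}.
\]
The map $\sat_\sigma$ is an analytic diffeomorphism onto the open ball of radius $\sigma$, and
\begin{equation}\label{eq:hess}
0\prec\nabla^2\Phi_\sigma(a)\preceq\frac{\sigma}{\sqrt{\sigma^2+\|a\|^2}}\,I.
\end{equation}
The ideal force of quadrotor $i$ is
\begin{equation}\label{eq:A}
A_i=u_{i_d}-\sat_{2\sigma}(k_xp_i)-\sat_\sigma(k_v\zeta_i)-\sat_\sigma(\eta_i),\qquad
\dot\zeta_i=\dot x_i-\lambda\zeta_i,
\end{equation}
where $\eta_i\in\R^3$ is a piecewise constant integral term. The gains $k_v,\lambda>0$ are arbitrary, and $\sigma,k_x>0$ satisfy
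\begin{equation}\label{eq:gain}
\delta<\sigma,\qquad 4\sigma+2k_xL\le T.
\end{equation}
Such gains exist whenever $\delta<T/4$.

The uncompensated force $d_i=\Delta_{x_i}-\sat_\sigma(\eta_i)$ satisfies $\|d_i\|\le\sigma+\delta<2\sigma$. For constant $\eta$, the choice $u_i=A_i$ gives a damped mechanical system with the potential
\[
U_d(\chi)=W+\frac1{k_x}\sum_i\Phi_{2\sigma}(k_xp_i)-d\cdot p .
\]
Let $\cS(d)$ be the set of critical points of $U_d$ with positive semidefinite Hessian. Put
\[
\ell=4L+2\max_{i,j}\|\rho_i-\rho_j\|,\qquad \kappa=\frac{\sigma-\delta}{\ell+2\sigma/k_x}.
\]

\begin{prop}\label{p:static}
Assume (A1)--(A3) and \eqref{eq:gain}, and let $\|d_i\|\le\sigma+\delta$ for all $i$.
\begin{itemize}
\item[(a)] Every $\chi\in\cS(d)$ satisfies
\begin{equation}\label{eq:key}
d\cdot p(\chi)\ \ge\ \tfrac12W(\chi)+\tfrac{\kappa}{4}\|p(\chi)\|^2.
\end{equation}
\item[(b)] The point $\chi_d$ is critical for $U_d$ if and only if $d$ is a self-stress, and its Hessian is then positive definite.
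\end{itemize}
In particular, $\cS(0)=\{\chi_d\}$.
\end{prop}
\begin{proof}See Appendix~\ref{a:static}.\end{proof}

\section{Control System Design for the Full Dynamic Model}

We now steer each thrust toward $A_i$. Fix a unit vector $b_i$ normal to $u_{i_d}$. Since $\|A_i-u_{i_d}\|<4\sigma<\|u_{i_d}\|$, we have $A_i\cdot u_{i_d}>0$, and so $A_i\times b_i\ne0$. The commanded attitude of~\cite{LLM},
\[
R_{i_c}=[\,b_{2_i}\times b_{3_i},\ b_{2_i},\ b_{3_i}\,],\qquad
b_{3_i}=-\frac{A_i}{\|A_i\|},\qquad b_{2_i}=\frac{b_{3_i}\times b_i}{\|b_{3_i}\times b_i\|},
\]
is therefore defined at every state. Derivatives below are taken with $\eta_i$ held fixed. With $\Gamma=\diag[1,2,3]$, let
\[
\Omega_{i_c}=(R_{i_c}^T\dot R_{i_c})^\vee,\quad Q_i=R_{i_c}^TR_i,\quad
e_{R_i}=\tfrac12(\Gamma Q_i-Q_i^T\Gamma)^\vee,\quad e_{\Omega_i}=\Omega_i-Q_i^T\Omega_{i_c}.
\]
For arbitrary $k_R,k_\Omega,k_\Delta>0$, the control inputs and the moment observer are
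\begin{align}
f_i&=\|A_i\|,\label{eq:f}\\
M_i&=\Omega_i\times J_i\Omega_i+J_i\big(-k_Re_{R_i}-k_\Omega e_{\Omega_i}-\hat e_{\Omega_i}Q_i^T\Omega_{i_c}+Q_i^T\dot\Omega_{i_c}\big)-\bar\Delta_i,\label{eq:M}\\
\bar\Delta_i&=k_\Delta(J_i\Omega_i-\pi_i),\qquad \dot\pi_i=M_i-\Omega_i\times J_i\Omega_i+\bar\Delta_i.\label{eq:obs}
\end{align}
At every state the thrust is positive and differs from $\|u_{i_d}\|$ by less than $4\sigma$.

The vector $\Omega_{i_c}$ is a function of $(x_i,\dot x_i,\zeta_i,\eta_i)$, and $\dot\Omega_{i_c}$ depends in addition on $\ddot x_i$. Thus quadrotor $i$ measures only $x_i,\dot x_i,\ddot x_i,R_i,\Omega_i$. There is no algebraic loop, since the moments do not appear in \eqref{eq:link0}--\eqref{eq:load}.

Let $\tilde\Delta_i=\Delta_{R_i}-\bar\Delta_i$. Collect the attitude errors in $y=(Q_i,e_{\Omega_i},\tilde\Delta_i)_{i=1}^n$, and write $y=0$ when every triple is $(I,0,0)$. Set
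\[
Z=(\chi,\dot\chi,\zeta,y),\qquad Z[\chi]=(\chi,0,0,0),\qquad Z_d=Z[\chi_d].
\]
The pair $(Z,\eta)$ is related to the state of the plant and controllers by a diffeomorphism. ``Almost every'' refers to Lebesgue measure in charts, with the controller variables included. We first hold the integral term constant.

\begin{prop}\label{p:frozen}
Assume (A1)--(A3), \eqref{eq:delta} and \eqref{eq:gain}. Apply \eqref{eq:A} and \eqref{eq:f}--\eqref{eq:obs} with any constant $\eta$. All solutions exist for $t\ge0$, and the following hold.
\begin{itemize}
\item[(a)] For almost every $Z(0)$, the solution converges to $Z[\chi]$ for some $\chi\in\cS(d)$. The limit satisfies $\|p\|\le4\|d\|/\kappa$.
\item[(b)] If $d=0$, for example if $\Delta_x=0$ and $\eta=0$, then $Z_d$ is locally exponentially stable, and its region of attraction is an open set of full measure.
\end{itemize}
\end{prop}
\begin{proof}See Appendix~\ref{a:frozen}.\end{proof}

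To remove the remaining offset, choose times $0=t_0<t_1<\cdots$ in advance. Each quadrotor updates its integral term from its own position error:
\begin{equation}\label{eq:update}
\eta_i(t_k^+)=\eta_i(t_k^-)+k_I\,p_i(t_k)\quad(k\ge1),\qquad 0<k_I\le\kappa/8.
\end{equation}
Define $\eta^*$ by $\sat_\sigma(\eta_i^*)=\Delta_{x_i}$. The following is the main result.

\begin{prop}\label{p:main}
Assume (A1)--(A3) and \eqref{eq:gain}, and apply \eqref{eq:A} and \eqref{eq:f}--\eqref{eq:update}. There are times $t_k$ with $t_{k+1}-t_k\ge k+1$, depending only on the model, the desired configuration, $\delta$ and the controller parameters, such that for every $\Delta_R$ and every $\Delta_x$ satisfying \eqref{eq:delta}:
\begin{itemize}
\item[(i)] the equilibrium $(Z_d,\eta^*)$ is Lyapunov stable;
\item[(ii)] $Z(t)\to Z_d$ for almost every initial condition, and for every initial condition near that equilibrium;
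\item[(iii)] along the solutions in (ii), the terms $\eta_i$ and $\bar\Delta_i$ are bounded.
\end{itemize}
\end{prop}
\begin{proof}See Appendix~\ref{a:main}.\end{proof}

\begin{rem}
The word ``almost'' cannot be removed in general with these measurements. Suppose the desired cables are vertical and each contains a link of the same length $l$. Invert one such link in each cable and raise the payload by $2l$. By Proposition~\ref{p:eom}, this is an equilibrium with the same quadrotor states and inputs as the desired one. A deterministic controller that sees only the quadrotors and keeps the desired equilibrium at rest also keeps this one at rest, even if it is centralized, time-varying or hybrid.
\end{rem}

\begin{rem}\label{r:local}
For vertical cables, (A3) and the second inequality in \eqref{eq:gain} are not needed for a local result. Let $w_i=\mu_ie_3$ with $\mu_i>0$ satisfy (A2), and suppose the horizontal projections of the $\rho_i$ are not collinear. Let $\delta<\sigma$ be arbitrary, with $(u_{i_d}-\Delta_{x_i})\times b_i\ne0$. Take $k_x$ large, then $k_I$ small, and any times with $t_{k+1}-t_k\ge k+1$. Then (i) holds, and (ii) and (iii) hold near the equilibrium. See Appendix~\ref{a:local}.
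\end{rem}

\section{Numerical Example}

We evaluate the conditions for the first example of~\cite{GL}; no simulation is reported. There $n=4$, $m_0=0.5$\,kg, $m_i=0.755$\,kg and $\rho_i=[\pm0.3,\pm0.4,-0.1]^T$\,m. Each cable has length $0.75$\,m and mass $0.05$\,kg.

Proposition~\ref{p:adm}(a) applies with $\mu_i=m_0g/4$ and $T=1.2$\,N. The gains $\sigma=0.15$\,N and $k_x=0.4$\,N/m satisfy \eqref{eq:gain} for every $\delta<0.15$\,N, and each thrust then stays between $8.5$\,N and $9.8$\,N. For $\delta=0.1$\,N, we have $\ell=5$\,m, and $k_I=10^{-3}$\,N/m is admissible. These values remain valid however the cables are divided into links, and for every payload inertia.

\section{Conclusions}

Under (A1)--(A3), a rigid body on multi-link cables can be brought to a prescribed pose from almost every initial condition by quadrotors that observe only themselves. Soft saturated springs leave one local minimum of the potential, and damping at the top of each cable reaches every link. Constant force disturbances smaller than $T/4$ can be rejected exactly. We have not treated collinear attachments, which include the case of two quadrotors. We also do not know whether, with the same measurements, a time-invariant integral term can reject such disturbances almost globally.

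\appendix

\section{Proof for Proposition \ref{p:eom}}\label{a:eom}

Take variations $\delta x_0$, $\delta R_0=R_0\hat\omega$ and $\delta q_{ij}\perp q_{ij}$. By \eqref{eq:pos}, the virtual work of the applied, gravitational and inertial forces on quadrotor $i$ and its cable is
\[
(u_i+\Delta_{x_i})\cdot\delta x_i+\sum_{a=0}^{n_i}m_{ia}(ge_3-\ddot x_{ia})\cdot\delta x_{ia}
=N_{i,n_i+1}\cdot(\delta x_0+R_0\hat\omega\rho_i)-\sum_{j=1}^{n_i}l_{ij}N_{ij}\cdot\delta q_{ij}.
\]
The payload contributes $m_0(ge_3-\ddot x_0)\cdot\delta x_0-(J_0\dot\Omega_0+\Omega_0\times J_0\Omega_0)\cdot\omega$. By the Lagrange--d'Alembert principle the total vanishes, which gives \eqref{eq:link0} and \eqref{eq:load}. Varying $R_i$ gives Euler's equation \eqref{eq:att}.

\section{Proof for Proposition \ref{p:adm}}\label{a:adm}

(a) Condition (A2) is immediate. A self-stress has the form $s_i=\nu_ie_3$, where $\sum\nu_i=0$ and $\sum\nu_i\rho_i$ is vertical. Hence
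\[
G(w-s)=\beta(I-e_3e_3^T),\qquad \beta=-\sum_i(\mu_i-\nu_i)\,e_3\cdot\rho_i.
\]
If all $e_3\cdot\rho_i\le0$, then $\beta\ge0$, because $|\nu_i|\le T/2<\mu_i$. If the $\rho_i$ lie in a non-vertical plane, then $\sum\nu_i\rho_i$ is both vertical and parallel to that plane. It is therefore zero, and $\beta=m_0gh\ge0$.

(b) By (A1), forces at the $\rho_i$ can produce any resultant force and moment, so some $w^0$ satisfies the two equalities in (A2). The convex hull of the $\rho_i$ has dimension at least two. It therefore contains a point $\bar\rho=\sum\alpha_i\rho_i$, with $\alpha_i>0$ and $\sum\alpha_i=1$, that lies on none of the vertical lines through the $\rho_i$.

Put $w_i=w_i^0-c\,\alpha_i(\rho_i-\bar\rho)$. The two equalities are preserved, and
\[
v^TG(w)v=v^TG(w^0)v+c\sum_i\alpha_i\|v\times(\rho_i-\bar\rho)\|^2.
\]
For large $c$ this form is positive definite by (A1), and the horizontal part of each $w_i$ has norm at least $T$. Thus (A2) holds. The non-vertical vectors $F_{i1}$ and $F_{i2}$ differ by $m_{i1}ge_3$, so they are not parallel. The only self-stress is then $s=0$, and (A3) follows.

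\section{Proof for Proposition \ref{p:static}}\label{a:static}

Let $\chi\in\cS(d)$. At this point define
\[
\kappa_i=\frac{2\sigma k_x}{\sqrt{4\sigma^2+k_x^2\|p_i\|^2}}\le k_x,\qquad
P_i=\sat_{2\sigma}(k_xp_i)-d_i=\kappa_ip_i-d_i,
\]
so that $\|P_i\|<4\sigma$. Holding the vectors $P_i$ fixed, consider the function of the configuration
\begin{equation}\label{eq:Lambda}
\Lambda=W+P\cdot p=\sum_iP_i\cdot(x_0-x_{0_d})+\sum_i(w_i+P_i)\cdot(R_0-I)\rho_i-\sum_{i,j}l_{ij}(F_{ij}+P_i)\cdot(q_{ij}-\bar q_{ij}).
\end{equation}
By the chain rule and \eqref{eq:hess}, the derivatives at $\chi$ along any smooth curve satisfy
\begin{equation}\label{eq:second}
0=U_d'=\Lambda',\qquad 0\le U_d''\le\Lambda''+\sum_i\kappa_i\|p_i'\|^2.
\end{equation}
The first relation gives $\sum P_i=0$ and $F_{ij}+P_i=\tau_{ij}q_{ij}$ for some scalars $\tau_{ij}$. By \eqref{eq:gain}, $|\tau_{ij}|>T-4\sigma\ge2k_xL$.

\subsection{Variation of a Link}

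Move one $q_{ij}$ along a great circle at unit speed. Then \eqref{eq:second} gives $0\le l_{ij}\tau_{ij}+\kappa_il_{ij}^2$, so $\tau_{ij}\ge-k_xL$. It follows that $\tau_{ij}>2k_xL$. Since $P_i=\tau_{ij}q_{ij}-\|F_{ij}\|\bar q_{ij}$ and $\|F_{ij}\|\ge2k_xL$,
\[
P_i\cdot(q_{ij}-\bar q_{ij})=\tfrac12(\tau_{ij}+\|F_{ij}\|)\|q_{ij}-\bar q_{ij}\|^2
\ge\big(\tfrac14\|F_{ij}\|+\tfrac32k_xL\big)\|q_{ij}-\bar q_{ij}\|^2.
\]
Multiply by $l_{ij}$ and sum over $j$. The Cauchy--Schwarz inequality gives $\|r_i\|^2\le L\sum_jl_{ij}\|q_{ij}-\bar q_{ij}\|^2$, and hence
\begin{equation}\label{eq:cable}
P_i\cdot r_i\ge\tfrac12W_i+\tfrac32k_x\|r_i\|^2.
\end{equation}

\subsection{Variation of the Payload}

We claim that
\begin{equation}\label{eq:body}
W_0+\sum_iP_i\cdot(p_i+r_i)\le\tfrac12\sum_i\kappa_i\|p_i+r_i\|^2.
\end{equation}
By \eqref{eq:p} and $\sum P_i=0$, the left side equals $\sum(w_i+P_i)\cdot(R_0-I)\rho_i$. The claim is thus trivial if $R_0=I$.

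Otherwise write $R_0=\exp(\theta\hat v)$ with $\|v\|=1$ and $0<\theta\le\pi$. The range of $R_0-I$ is $v^\perp$, so $x_0-x_{0_d}=\alpha v-(R_0-I)o$ for some $\alpha\in\R$ and $o\in\R^3$. Keep the link directions fixed, and move the payload along
\[
R_0(\varphi)=\exp(\varphi\hat v)R_0,\qquad x_0(\varphi)=x_0-\varphi\,v\times R_0o.
\]
At $\varphi=0$ we have $p_i'=v\times R_0(\rho_i-o)$ and $p_i+r_i=\alpha v+(R_0-I)(\rho_i-o)$. Therefore
\begin{equation}\label{eq:screw}
\|p_i+r_i\|^2\ge2(1-\cos\theta)\|v\times(\rho_i-o)\|^2=2(1-\cos\theta)\|p_i'\|^2.
\end{equation}

Along this curve, $\Lambda$ differs by a constant from $\psi(\varphi)=\sum(w_i+P_i)\cdot(R_0(\varphi)-I)\rho_i$. This is a linear combination of $1$, $\cos\varphi$ and $\sin\varphi$, with $\psi'(0)=0$ and $\psi(-\theta)=0$. Thus $\psi$ is a multiple of $\cos\varphi-\cos\theta$, and $(1-\cos\theta)\psi''(0)=-\psi(0)$. Multiplying the inequality in \eqref{eq:second} by $1-\cos\theta$ and using \eqref{eq:screw} proves \eqref{eq:body}.

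\subsection{Combined Estimate}

In \eqref{eq:body}, substitute \eqref{eq:cable} and $P_i\cdot p_i=\kappa_i\|p_i\|^2-d_i\cdot p_i$. Use also
\[
\tfrac12\kappa_i\|p_i+r_i\|^2\le\tfrac34\kappa_i\|p_i\|^2+\tfrac32k_x\|r_i\|^2.
\]
The terms in $r_i$ cancel, and we obtain
\[
d\cdot p\ge W_0+\tfrac12\sum_iW_i+\tfrac14\sum_i\kappa_i\|p_i\|^2.
\]

Since $W_0\ge0$, it remains to show that $\kappa_i\ge\kappa$. Relabel so that $\|p_1\|$ is largest, and hence $\kappa_1$ is smallest. We have
\[
\kappa_1(\|p_1\|-\ell)\le\sigma+\delta.
\]
This is trivial if $\|p_1\|\le\ell$. Otherwise it follows by projecting $\sum\kappa_ip_i=\sum d_i$ onto $p_1/\|p_1\|$, since $\|p_i-p_1\|\le\ell$ by \eqref{eq:p}. The definition of $\kappa_1$ gives $\kappa_1(\|p_1\|+2\sigma/k_x)\ge2\sigma$. Subtracting the two inequalities yields $\kappa_1\ge\kappa$, which proves (a).

\subsection{Hessian at the Desired Configuration}

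At $\chi_d$ we have $p=0$ and $P=-d$. By \eqref{eq:Lambda} and (A2), this point is critical exactly when $d$ is a self-stress. In that case $\|d_i\|<T/2$, so $F_{ij}-d_i=\tau_{ij}\bar q_{ij}$ with $\tau_{ij}>0$. The Hessian, evaluated on the variation $(\delta x_0,\hat\omega,\delta q_{ij})$, is
\begin{equation}\label{eq:Hd}
\omega^TG(w-d)\omega+\sum_{i,j}l_{ij}\tau_{ij}\|\delta q_{ij}\|^2+k_x\sum_i\|\delta p_i\|^2.
\end{equation}
Each term is nonnegative, the first by (A3). If the sum is zero, then all $\delta q_{ij}=0$ and $\delta x_0+\omega\times\rho_i=0$ for all $i$. By (A1), $\omega=\delta x_0=0$. This proves (b).

\section{Proof for Proposition \ref{p:frozen}}\label{a:frozen}

From here on, $c$ and $C$ denote positive constants that may change from line to line. We use three standard facts.
\begin{itemize}
\item[(F1)] For a smooth forward complete vector field, the solutions that converge to an equilibrium having an eigenvalue with positive real part start in a null set. The equilibria need not be isolated.

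Indeed, by the center-stable manifold theorem~\cite[Thm.~III.7]{Shub}, each such equilibrium has a neighborhood in which all forward orbits of the time-one map that never leave it lie on a $C^1$ disc of positive codimension. Countably many such neighborhoods cover these equilibria, and the flow pulls null sets back to null sets. This is the argument of~\cite{Panageas}.
\item[(F2)] An equilibrium with a Hurwitz Jacobian continues smoothly under small changes of the parameters of a smooth vector field. The continued equilibrium $Z^*$ satisfies $\|Z(t)-Z^*\|\le Ce^{-ct}\|Z(0)-Z^*\|$ on a neighborhood, with the neighborhood and constants independent of the parameters.
\item[(F3)] If $\cE$ is real analytic near $Z^*$, then $|\cE-\cE(Z^*)|^{1-\vartheta}\le C\|\nabla\cE\|$ near $Z^*$ for some $\vartheta\in(0,1)$~\cite{Loj}.
\end{itemize}

\subsection{Attitude Error Dynamics}

Equations \eqref{eq:att}, \eqref{eq:M} and \eqref{eq:obs} give the autonomous system
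\begin{equation}\label{eq:y}
\dot Q_i=Q_i\hat e_{\Omega_i},\qquad
\dot e_{\Omega_i}=-k_Re_{R_i}-k_\Omega e_{\Omega_i}+J_i^{-1}\tilde\Delta_i,\qquad
\dot{\tilde\Delta}_i=-k_\Delta\tilde\Delta_i.
\end{equation}
For large $C$, the proper function $\frac12\|e_{\Omega_i}\|^2+\frac12k_R\tr[\Gamma(I-Q_i)]+C\|\tilde\Delta_i\|^2$ has derivative at most $-c(\|e_{\Omega_i}\|^2+\|\tilde\Delta_i\|^2)$. By LaSalle's theorem, each solution approaches the set where $e_{R_i}=e_{\Omega_i}=\tilde\Delta_i=0$. There $S=\Gamma Q_i$ is symmetric and $S^2=\Gamma^2$, so $Q_i$ is one of the four diagonal rotations.

At these equilibria the linearization has damping $k_\Omega I$ and stiffness $\frac12k_R(\tr[S]I-S)$. The stiffness is positive definite at $Q_i=I$, and has a negative eigenvalue in the other three cases. By (F1), $y(t)\to0$ for almost every $y(0)$, and the convergence is exponential.

\subsection{Error Dynamics of the Payload and Links}

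The actual force is $u_i=A_i+X_i$, where $X_i=-\|A_i\|R_{i_c}(Q_i-I)e_3$. Thus $\|X_i\|\le C\|Q_i-I\|$ everywhere. The configuration $\chi$ obeys the equations of the Lagrangian $K-U_d$, with the forces $X_i-\sat_\sigma(k_v\zeta_i)$ applied at the points $x_i$. Consequently
\begin{equation}\label{eq:E}
E=K+U_d+\frac1{k_v}\sum_i\Phi_\sigma(k_v\zeta_i)\qquad\text{satisfies}\qquad
\dot E=-\lambda\sum_i\zeta_i\cdot\sat_\sigma(k_v\zeta_i)+\sum_iX_i\cdot\dot x_i.
\end{equation}
Since $\|d_i\|<2\sigma$, the function $E$ is proper in $(\chi,\dot\chi,\zeta)$ and bounded below. Also $\|\dot x_i\|\le C\sqrt K$, so $\frac{d}{dt}\sqrt{1+E-\min E}\le C\|X\|$. As $X$ is bounded, all solutions exist for $t\ge0$.

Suppose that $y(t)\to0$. Then $X$ is integrable, so the solution is bounded and $E$ has a limit. The $\omega$-limit set is compact and invariant, and on it $y=0$ and $E$ is constant.

Along a solution in that set, \eqref{eq:E} gives $\zeta\equiv0$. Hence $\dot x_i\equiv0$, and $P_i=\sat_{2\sigma}(k_xp_i)-d_i$ is constant, with $\|P_i\|<4\sigma<T$. Suppose $x_{i0},\dots,x_{i,j-1}$ are constant. By \eqref{eq:link}, $q_{ij}$ is parallel to the constant nonzero vector $F_{ij}+P_i$. By continuity $q_{ij}$ is constant, and so is $x_{ij}$. By induction all attachment points are at rest, and by (A1) so is the payload. The $\omega$-limit set therefore consists of equilibria $Z[\chi]$, with $\chi$ critical for $U_d$.

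\subsection{Linearization at an Equilibrium}

Let $\chi$ be critical for $U_d$. In a chart at $\chi$, let $\Mb\succ0$ be the matrix of $2K$, let $\Hb$ be the Hessian of $U_d$, and let $\Bb$ be the Jacobian of $p$. The Jacobian of the closed loop at $Z[\chi]$ is block triangular. One diagonal block is the Hurwitz linearization of \eqref{eq:y}, and the other is
\begin{equation}\label{eq:lin}
\Mb\ddot\xi+\Hb\xi+k_v\Bb^T\zeta=0,\qquad\dot\zeta=\Bb\dot\xi-\lambda\zeta.
\end{equation}

\begin{lem}\label{l:lin}
(a) A solution of \eqref{eq:lin} with $\Bb\xi=0$ and $\zeta=0$ on an interval is zero.
(b) If $\Hb$ has a negative eigenvalue, then \eqref{eq:lin} has a positive eigenvalue.
(c) If $\Hb\succ0$, then \eqref{eq:lin} is Hurwitz.
\end{lem}
\begin{proof}
(a) Here $\delta x_{i0}=0$ and $\delta P_i=0$. At the equilibrium $F_{ij}+P_i=\tau_{ij}q_{ij}$ with $\tau_{ij}\ne0$. Linearizing \eqref{eq:link} gives
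\[
\tau_{ij}\,\delta q_{ij}\times q_{ij}+q_{ij}\times\sum_{a=0}^{j-1}m_{ia}\delta\ddot x_{ia}=0.
\]
Since $\delta q_{ij}\perp q_{ij}$, induction on $j$ gives $\delta q_{ij}=0$ and $\delta x_{ij}=0$. The variation of the payload then vanishes by (A1).

(b) A number $\nu\ne-\lambda$ is an eigenvalue exactly when
\[
\Pi(\nu)=\nu^2\Mb+\Hb+\frac{k_v\nu}{\nu+\lambda}\Bb^T\Bb
\]
is singular. For real $\nu\ge0$ this matrix is symmetric. Its least eigenvalue is negative at $\nu=0$ and positive for large $\nu$, so it vanishes at some $\nu>0$.

(c) Suppose $\Pi(\nu)\xi=0$ with $\xi\ne0$ and $\operatorname{Re}\nu\ge0$. Then $\nu\ne0$, and
\[
\nu\,\xi^*\Mb\xi+\frac{\xi^*\Hb\xi}{\nu}+\frac{k_v}{\nu+\lambda}\|\Bb\xi\|^2=0.
\]
Taking real parts gives $\Bb\xi=0$. The real and imaginary parts of $e^{\nu t}\xi$, with $\zeta=0$, then contradict (a).
\end{proof}

By (a), no nonzero $\xi$ satisfies both $(\nu^2\Mb+\Hb)\xi=0$ and $\Bb\xi=0$. This is the Hautus test for $\Mb\ddot\xi+\Hb\xi=\Bb^T\delta u$. The spring term in $\Hb$ is a state feedback, so the controllability assumed in~\cite{GL} holds under (A1) and (A2).

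\subsection{Convergence to a Single Equilibrium}

The critical points of $U_d$ need not be isolated. To apply (F1), we show that every solution with $y(t)\to0$ converges.

Use exponential coordinates for $Q_i$ near $I$, and take a quadratic form $V_y$ with $\dot V_y\le-\|y\|^2$ near $y=0$. Let $Z^*=Z[\chi]$ be an equilibrium, and write the closed loop as $\dot Z=\cF(Z)$ in an analytic chart at $Z^*$. The derivative $\dot Z$ solves the variational equation. For $Z(0)$ near $Z^*$, this gives $\|\dot Z(t)\|\le C\|\cF(Z(0))\|$ on $[0,1]$. We claim that, for $Z(0)$ near $Z^*$,
\begin{equation}\label{eq:observ}
\|\cF(Z(0))\|^2\le C\int_0^1\big(\|\zeta\|^2+\|y\|^2\big)\,dt.
\end{equation}

If not, there are solutions $Z_m$ with $Z_m(0)\to Z^*$ and $\varepsilon_m=\|\cF(Z_m(0))\|>0$ such that $(\zeta_m,y_m)/\varepsilon_m\to0$ in $L^2(0,1)$. A subsequence of $\dot Z_m/\varepsilon_m$ converges uniformly to a nonzero solution of the linearization at $Z^*$. The $\zeta$ and $y$ components of this limit vanish, because $(\dot\zeta_m,\dot y_m)/\varepsilon_m\to0$ in the sense of distributions. Since $\dot p=\dot\zeta+\lambda\zeta$, its configuration component $\xi$ satisfies $\Bb\xi=0$. This contradicts Lemma~\ref{l:lin}(a), and proves \eqref{eq:observ}.

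Let $\cE=E+\gamma V_y$. On $[0,1]$, equation \eqref{eq:E} gives
\[
\dot\cE\le-c\|\zeta\|^2-\gamma\|y\|^2+C\|y\|\,\|\cF(Z(0))\|.
\]
By Young's inequality and \eqref{eq:observ}, for all large $\gamma$,
\begin{equation}\label{eq:drop}
\cE(Z(0))-\cE(Z(1))\ge c\|\cF(Z(0))\|^2
\end{equation}
on a neighborhood of $Z^*$ that does not depend on $\gamma$. Cover the $\omega$-limit set of the given solution by finitely many such neighborhoods, and fix one $\gamma$ for all of them. Let $Z^*$ be a limit point of the sequence $Z(m)$, $m\in\mathbb N$. Then $a_m=\cE(Z(m))-\cE(Z^*)$ is eventually nonincreasing and tends to zero.

Near $Z^*$ we have $\|\nabla\cE\|\le C\|\cF\|$. Indeed, $\|y\|\le C\|\dot y\|$, because the linearization of \eqref{eq:y} is invertible. Also $\|\zeta\|\le C(\|\dot\zeta\|+\|\dot\chi\|)$, and the equations of motion give $\|\nabla U_d\|\le C(\|\ddot\chi\|+\|\dot\chi\|+\|\zeta\|+\|y\|)$.

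We finish as in~\cite{Absil}. If $a_m=0$ for some large $m$, the solution is at rest by \eqref{eq:drop}. Otherwise, whenever $m$ is large and $Z(m)$ is near $Z^*$, concavity, (F3) and \eqref{eq:drop} give
\[
a_m^\vartheta-a_{m+1}^\vartheta\ge\vartheta a_m^{\vartheta-1}(a_m-a_{m+1})\ge c\|\cF(Z(m))\|\ge c\int_m^{m+1}\|\dot Z\|\,dt.
\]
Start from an index at which $\|Z(m)-Z^*\|$ and $a_m$ are small enough. Summing this inequality shows that the solution stays near $Z^*$ and has finite length. Hence $Z(t)\to Z^*$.

\subsection{Stability of the Complete System}

Almost every solution has $y(t)\to0$, and so converges to some $Z[\chi]$ with $\chi$ critical for $U_d$. By Lemma~\ref{l:lin}(b) and (F1), $\chi\in\cS(d)$ outside a further null set. The bound on $p$ follows from \eqref{eq:key}, and this proves (a).

If $d=0$, Proposition~\ref{p:static} gives $\cS(0)=\{\chi_d\}$ with $\Hb\succ0$. By Lemma~\ref{l:lin}(c), $Z_d$ is locally exponentially stable, so its region of attraction is open. It has full measure by (a).

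\section{Proof for Proposition \ref{p:main}}\label{a:main}

In the variables $(Z,\eta)$ the closed loop does not depend on $\Delta_R$. In the physical variables the update \eqref{eq:update} is a shear. It therefore acts on $(Z,\eta)$ as a diffeomorphism, which fixes every point $(Z_d,\eta)$.

Let $\eta^k$ and $d^k$ be the values of $\eta$ and $d$ on $(t_k,t_{k+1})$. Distances are Euclidean in the vector and matrix entries of $Z$. Call a solution \emph{settled} if, for all large $k$, there are $\chi_k\in\cS(d^k)$ such that the numbers
\[
\epsilon_k=\dist\big(Z(t_{k+1}^-),Z[\chi_k]\big)
\]
have a finite sum. We show that settled solutions converge, that solutions starting near the equilibrium are settled, and that almost all solutions are settled for suitable times.

\subsection{Lyapunov Candidate for the Integral Term}\label{a:desc}

Let
\[
D(\eta)=\sum_i\big(\Phi_\sigma(\eta_i)-\Phi_\sigma(\eta_i^*)-\Delta_{x_i}\cdot(\eta_i-\eta_i^*)\big).
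\]
Then $\nabla D=-d$ and $0\prec\nabla^2D\preceq I$. Moreover $D\ge D(\eta^*)=0$, and $D$ is proper because $\delta<\sigma$. From \eqref{eq:update},
\[
D(\eta^{k+1})\le D(\eta^k)-k_I\,d^k\cdot p(t_{k+1})+\tfrac12k_I^2\|p(t_{k+1})\|^2.
\]
By \eqref{eq:p}, $\|p(t_{k+1})-p(\chi_k)\|\le C\epsilon_k$. Using \eqref{eq:key} and $k_I\le\kappa/8$, we obtain
\begin{equation}\label{eq:desc}
D(\eta^{k+1})\le D(\eta^k)-k_I\Big(\tfrac12W(\chi_k)+\tfrac\kappa8\|p(\chi_k)\|^2\Big)+C\big(\|d^k\|\epsilon_k+\epsilon_k^2\big).
\end{equation}

For a settled solution the last term is summable. Thus $\eta^k$ is bounded and $W(\chi_k)+\|p(\chi_k)\|^2\to0$, so $\chi_k\to\chi_d$. It follows that $Z(t_{k+1}^-)\to Z_d$, that $\eta^{k+1}-\eta^k\to0$, and that $Z(t_{k+1}^+)\to Z_d$.

It remains to control the motion between updates. Any sequence of indices has a subsequence along which $\eta^k$ and $\eta^{k+1}$ tend to some $\bar\eta$. Let $s$ be the corresponding limit of $d^k$. Since $\chi_k$ is critical for $U_{d^k}$, the point $\chi_d$ is critical for $U_s$. By Proposition~\ref{p:static}(b) and Lemma~\ref{l:lin}(c), $Z_d$ is an equilibrium with a Hurwitz Jacobian when $\eta=\bar\eta$. By (F2), the supremum of $\dist(Z(t),Z_d)$ over $(t_{k+1},t_{k+2})$ tends to zero along the subsequence.

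Hence every settled solution has $Z(t)\to Z_d$ and bounded $\eta$. By \eqref{eq:y}, $\bar\Delta_i$ is bounded as well.

\subsection{Lyapunov Stability}\label{a:stab}

Take any times with $t_{k+1}-t_k\ge k+1$. Put $a_k=\sqrt{D(\eta^k)}$ and $\beta_k=\dist(Z(t_k^+),Z_d)$. Near $\eta^*$, both $\|\eta^k-\eta^*\|$ and $\|d^k\|$ are comparable to $a_k$.

Apply (F2) at $(Z_d,\eta^*)$. While $a_k$ and $\beta_k$ are small, the continued equilibrium is $Z[\chi_k]$, where $\chi_k\in\cS(d^k)$ by continuity of the Hessian. It lies within $Ca_k$ of $Z_d$, and
\[
\epsilon_k\le Ce^{-ck}(a_k+\beta_k),\qquad \sup_{t_k<t<t_{k+1}}\dist(Z(t),Z_d)\le C(a_k+\beta_k).
\]
Inequality \eqref{eq:desc} gives $a_{k+1}\le a_k+C\epsilon_k$. Smoothness of the update gives $\beta_{k+1}\le C_1(a_k+\epsilon_k)$ for a fixed $C_1$. Thus $\varrho_k=\max\{a_k,\beta_k/C_1\}$ satisfies
\[
\varrho_{k+1}\le(1+Ce^{-ck})\varrho_k.
\]
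The product of these factors is finite. If $\varrho_0$ is small, induction shows that the estimates hold for every $k$ and that $\varrho_k\le C\varrho_0$. This proves (i). It also shows that every solution starting near $(Z_d,\eta^*)$ is settled.

\subsection{Choice of the Update Times}

Let $\cO$ be the set of triples $(Z,\eta,\Delta_x)$, with $\Delta_x$ satisfying \eqref{eq:delta}, for which the solution with $\eta$ held constant converges to an equilibrium $Z[\chi]$ with $\Hb\succ0$. By Lemma~\ref{l:lin}(c) and (F2), $\cO$ is relatively open, and the convergence is uniform on its compact subsets.

For each fixed $\Delta_x$, the section of $\cO$ has full measure. To see this, note that $\eta\mapsto d$ is a diffeomorphism onto an open set. At a zero of $(\chi,d)\mapsto\nabla U_d(\chi)$, the Jacobian is $[\Hb,-\Bb^T]$. It is surjective, since a vector with $\Hb\xi=0$ and $\Bb\xi=0$ is zero by Lemma~\ref{l:lin}(a). The zeros therefore form a manifold. Sard's theorem, applied to the projection of this manifold onto $d$, shows that for almost every $d$ all critical points of $U_d$ are nondegenerate. For such $d$, Proposition~\ref{p:frozen}(a) places almost every $Z$ in the section. Fubini's theorem completes the argument.

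Fix a probability measure $\mathbb P$ with a smooth positive density on the space of initial conditions $(Z(0),\eta(0))$. Suppose $t_0,\dots,t_k$ have been chosen. The map from the initial condition to the state at $t_k^+$ is a diffeomorphism onto its image, and is jointly continuous with respect to $\Delta_x$. The preimage $\cO_k$ of $\cO$ is thus relatively open, and each of its sections has probability one.

For each $\Delta_x$, choose a compact subset $\mathcal K$ of its section with $\mathbb P(\mathcal K)>1-2^{-k}$. Then choose a compact relative neighborhood $\mathcal N$ of $\Delta_x$ with $\mathcal K\times\mathcal N\subset\cO_k$. Finitely many such neighborhoods cover the compact set \eqref{eq:delta}. By uniform convergence, for every sufficiently large $t_{k+1}\ge t_k+k+1$, we have $\epsilon_k\le2^{-k}$ on each of these finitely many products. Here $\chi_k$ is the limit configuration with $\eta^k$ held constant. Choose such a $t_{k+1}$, and continue inductively.

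For every admissible $\Delta_x$, the bound $\epsilon_k\le2^{-k}$ now holds outside a set of probability less than $2^{-k}$. By the Borel--Cantelli lemma, almost every solution is settled. Together with Sections~\ref{a:desc} and~\ref{a:stab}, this proves (ii) and (iii).

\subsection{The Local Statement in Remark \ref{r:local}}\label{a:local}

The condition on $b_i$ makes the controller smooth near $(Z_d,\eta^*)$. Consider \eqref{eq:Hd} with $d=0$. On $\ker\Bb$, the vertical components of $\delta p_i=0$ give $(e_3\times\omega)\cdot(\rho_i-\rho_j)=0$ for all $i,j$. Hence $\omega$ is vertical, and $\omega^TG(w)\omega=0$. By (A1), the first two terms of \eqref{eq:Hd} then form a positive definite form on $\ker\Bb$. The third term is $k_x\|\Bb\xi\|^2$, so $\Hb\succ0$ for large $k_x$, by compactness of the unit sphere.

For small $d$, let $\xi$ be the coordinate of the critical point of $U_d$ near $\chi_d$. Its Hessian is positive definite and all $\tau_{ij}\ne0$, so Lemma~\ref{l:lin} applies. The identity $\xi\cdot\nabla U_d(\xi)=0$ gives
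\[
d\cdot p=\xi^T\Hb\xi+O\big((\|d\|+\|\xi\|)\|\xi\|^2\big)\ge c\|\xi\|^2.
\]
Use this in place of \eqref{eq:key}. For small $k_I$, inequality \eqref{eq:desc} then holds with the decrease term $c\,k_I\dist(\chi_k,\chi_d)^2$. Section~\ref{a:stab} applies unchanged and keeps $d^k$ small. Section~\ref{a:desc} also applies, since the Hessian of $U_s$ at $\chi_d$ is positive definite for every small self-stress $s$.

\end{document}
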